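\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}
\usepackage[shortlabels]{enumitem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Random Transfers in the Smart City Defense Game: When a Binding Lottery Benefits Every Agency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Smart City Defense Game, city agencies exchange budget before a Terrorist Organization (TO) divides its budget $\tau$ among the layers that they defend. We ask whether a lottery over transfers can give every agency more than an efficient deterministic transfer does. We work in the many-target limit, with any number of risk-neutral agencies. Lotteries are binding, their law is public, and they conserve the city's budget $C$ in every realization. The TO may see any signal about the draw. We prove that some efficient deterministic outcome can be strictly improved for all agencies if and only if $C<\tau<SC$, where $S$ is an explicit function of the value share of the least valuable layer. A secret draw between two allocations then suffices. If the TO sees the draw, the window is strictly smaller, and we determine it as well. No lottery multiplies all payoffs of an efficient deterministic outcome by $8/5$, and this constant is sharp already for two agencies playing the subgame perfect equilibrium. For two agencies we also find all initial budgets at which a public lottery beats that equilibrium. When $\tau>C$ and one of the two layers is sufficiently more valuable, we find the optimal lotteries that favor the agency of the other layer.
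\end{abstract}

\section{Introduction}

A Smart City (SC) is protected by several agencies, each with its own budget and duties. The Smart City Defense Game (SCDG) of Sikeridis and Devetsikiotis \cite{scdg} describes two of them. An emergency service agency (ESA) guards physical targets, an information and communication technology (ICT) agency guards cyber-social ones, and both face one Terrorist Organization (TO). The agencies may first give each other money. The TO then divides its budget between the layers, and a Colonel Blotto game is played on each. A gift can profit the donor because it redirects the attack, and \cite{scdg} finds the gifts made in a subgame perfect Nash equilibrium (SPNE) for all parameters.

The comparative analysis of \cite{scdg} also tries a random transfer. In some experiments it raises the sum of the two payoffs above the SPNE level, but at the expense of one agency. This leaves open whether a lottery designed for the purpose can be better for both. There is reason for doubt. Against a given attack budget, a random defense budget is never worth more than its mean, even when it is hidden \cite{asym}.

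Such lotteries nevertheless exist. Take the budgets of Fig.~9 in \cite{scdg}, namely $1000$ for the TO, $500$ for the ESA and $150$ for the ICT agency, with $400$ physical and $800$ cyber-social targets of unit value. No deterministic transfer benefits both agencies, and the SPNE payoffs are $177.5$ and $137.5$. Suppose that the ESA binds itself to hand over its whole budget with probability $0.35$, and that the draw is kept secret. Then each agency expects $130\sqrt2\approx183.8$.

We study this effect in the many-target limit used in \cite{scdg}, for risk-neutral agencies that can commit to a lottery. Our contributions are the following:

a) For any number of agencies, we find exactly the values and total budgets for which some efficient deterministic outcome can be strictly improved for everyone. The TO must be richer than the city, but only up to an explicit threshold. Outside this window, no lottery and no policy of partial disclosure adds anything. We also find the smaller window for lotteries whose draw the TO observes.

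b) We bound the gain. Starting from an efficient deterministic outcome, the agencies cannot all gain $60\%$. For suitable parameters, two agencies can both come arbitrarily close to this gain over the SPNE.

c) For two agencies, we give in closed form all initial budgets at which an observed lottery beats the SPNE. When the TO is richer than the city and one layer is sufficiently more valuable, we give the optimal lotteries that favor the agency of the other layer.

\section{Related Work}

The Colonel Blotto payoffs behind the SCDG are due to Roberson \cite{roberson}. Their many-target limit is the value of the General Lotto game \cite{hart}. Kovenock and Roberson \cite{kr} introduced the game of two allies against a common adversary and determined when a deterministic transfer benefits both. Later works consider lossy transfers \cite{lossy}, transfers of battlefields \cite{fields}, and allies who know the budgets only approximately \cite{fog}; see \cite{survey} for a survey. Shah and Marden \cite{mech} show that exchanging budget and battlefields together benefits both allies in almost every game. The transfers in these works are deterministic. Our lotteries move money only, so every agency keeps its own targets. Gupta, Ba\c{s}ar and Schwartz \cite{gupta} study whether the adversary should be informed of a transfer, and find that disclosure can help the allies.

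The closest work is that of Paarporn, Chandan, Alizadeh and Marden \cite{asym}. They solve the General Lotto game in which one player has a private budget with two possible values. They then let a commander assign such budgets to two fronts with separate opponents, under a constraint on the expected total. With fixed budgets, randomization does not improve the commander's total payoff. With per-unit costs it can improve it fourfold. The idea of using a hidden two-point budget to influence an opponent's spending is theirs. In our setting the budgets are fixed, and the best total cannot be improved either. We ask instead which payoff vectors separate agencies can reach against a common adversary. We allow all distributions and all signals, and we require the budget to balance in every realization. This last requirement produces the upper end of the window.

A secret lottery acts partly like the concession of battlefield value studied in \cite{concession}, with the difference that the money saved goes to an ally. Our tools are the uniform strategies of the Lotto game \cite{hart}, Strassen's coupling theorem \cite{strassen,orders}, and the averaging over signals familiar from Bayesian persuasion \cite{kg}.

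\section{Random Transfer Model and\\ Problem Formulation}

\subsection{The Smart City Defense Game}\label{sub:scdg}

There are $n\ge2$ agencies. Agency $i$ has budget $c_i>0$ and defends a layer of total value $\phi_i>0$. Let $C=\sum_ic_i$ and $\Phi=\sum_i\phi_i$. The TO has budget $\tau>0$. We measure money in units of $C$, so the city has $1$ and the TO has
\[
s=\tau/C .
\]
Transfers produce budgets $d_i\ge0$ with $\sum_id_i=1$. The TO then chooses attacks $t_i\ge0$ with $\sum_it_i=s$. In the many-target limit, an agency with budget $d>0$ that faces attack $t$ holds the expected fraction
\begin{equation}\label{eq:det}
W_d(t)=\begin{cases}1-\frac{t}{2d},&t\le d,\\[2pt] \frac{d}{2t},&t\ge d\end{cases}
\end{equation}
of its targets. If agency $i$ holds the fraction $w_i$, its payoff is $\Psi^i=\phi_iw_i$. The TO minimizes $\sum_i\Psi^i$.

For $n=2$, with each agency choosing its own gift, this is the SCDG. We use the following facts from \cite[Theorem~5 and Appendix~D]{scdg}. Let $\kappa=\phi_1/\Phi$, and label the agencies so that $c_1\ge\kappa$.
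\begin{itemize}
\item An SPNE exists. In it only agency 1 gives, and neither agency is worse off than without a transfer.
\item If $c_1=\kappa$, nothing is transferred. Otherwise the equilibrium budget $d_1^*\ge\kappa$ maximizes $\Psi^1$ over $d_1\in(0,c_1]$.
\item $\Psi^2$ is strictly decreasing in $d_1$ on $(\kappa,1)$.
\item The TO's response is unique unless $d_1=\kappa$ and $s<1$. In that case the largest possible $\Psi^1$ is its limit as $d_1\downarrow\kappa$.
\end{itemize}

\subsection{Open and Sealed Transfers}

A \emph{random transfer} is a random vector $D\ge0$ with $\sum_iD_i=1$, together with a signal $I$. Their joint law is common knowledge, and the draw is binding. One may think of the city's operations center as holding the money and making the draw. The agencies learn $D$ and $I$, while the TO learns only $I$. The transfer is \emph{deterministic} if $D$ is constant, \emph{open} if $I=D$, and \emph{sealed} if $I$ is constant. The random transfer of \cite{scdg} is open.

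After seeing $I$, the TO chooses its split. Each layer is then a General Lotto game in which the agency's budget is private. Conditionally on $I$, agency $i$ chooses a random force $X\ge0$ with $\E[X\mid D]\le D_i$. The TO chooses $Y\ge0$, independent of $(X,D)$, with $\E Y\le t_i$. The agency holds the fraction $\Prob(X>Y)$ of its targets, and we evaluate the layer by the value of this zero-sum game. For a constant positive budget the value is \eqref{eq:det}.

Ties go to the TO, so an agency without money loses everything. Appendix~\ref{app:lemmas} shows that our strict improvements survive if all budgets must stay positive, as in \cite{scdg}, and the tie rule then plays no role.

\begin{definition}
An \emph{outcome} of a transfer is the vector $w\in[0,1]^n$ of expected fractions held under some best response of the TO. It is \emph{dominated} by $w'$ if $w_i\le w_i'$ for all $i$. An \emph{efficient outcome} is an outcome of a deterministic transfer that is dominated by no other such outcome. A transfer \emph{beats} $w^0$ if $w_i>w_i^0$ for all $i$ under every best response of the TO.
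\end{definition}

Conditionally on its signal, every random transfer is sealed. Hence every outcome is an average of sealed outcomes, and every open outcome is an average of deterministic ones.

\section{Mutually Beneficial Random Transfers}

We proceed backwards from the last stage.

\subsection{Lotto Payoffs with a Hidden Budget}

For a random budget $D\in[0,1]$, put
\[
g_D(t)=\E\min\Big\{1,\frac{D}{2t}\Big\}\quad(t>0),\qquad g_D(0)=\Prob(D>0).
\]
The following formula is the tool that lets us treat all lotteries at once. For budgets with two possible values, the value was computed in \cite[Theorem~2.1]{asym}.

\begin{lemma}\label{lem:value}
The value $W_D(t)$ of a layer with private budget $D$ and attack $t\ge0$ is the lower convex envelope of $g_D$ at $t$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:value}.\end{proof}

\subsection{Attainable Outcomes}

Let $p(k)=k-sk^2/2$, which peaks at $k=1/s$. For $u\in[0,1]$ define
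\begin{align*}
e(u)&=p(2u)-u=u-2su^2,\\
f(u)&=p(\min\{1,2u\})-u,\\
F(u)&=\max\{p(k):u\le k\le\min\{1,2u\}\}-u .
\end{align*}
For a vector $w$ we write $f[w]=\sum_i\phi_if(w_i)$, and likewise $e[w]$ and $F[w]$. The function $e$ is concave. So is $F$, as the partial maximum of a concave function over a convex set.

If $s\le1$, then $p$ increases on $[0,1]$ and $F=f$. If $s>1$, then $e\le f\le F$. In that case both $f$ and $F$ increase strictly up to $u=\frac1{4s}$, where they equal $\frac1{8s}$, and then decrease strictly to $-\frac s2$.

\begin{lemma}\label{lem:outcomes}
\begin{enumerate}[(i)]
\item Every outcome satisfies $F[w]\ge0$. Every deterministic outcome satisfies $f[w]\ge0$.
\item Every $w\in[0,1]^n$ with $f[w]\ge0$ is dominated by a deterministic outcome. If $f[w]=0$ and $w\ne0$, then $w$ is an outcome of exactly one deterministic transfer, namely $d_i\propto\phi_i\min\{1,2w_i\}^2$.
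\item Let $s>1$. The efficient outcomes are the $w\in[\frac1{4s},1]^n$ with $f[w]=0$. If $w\in(\frac1{4s},1]^n$ and $f[w]<0$, then some efficient outcome is strictly below $w$ in every coordinate.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:outcomes}.\end{proof}

The next two lemmas concern two agencies. One relates efficiency to the SPNE, and the other supplies our sealed lotteries.

\begin{lemma}\label{lem:spne}
Let $n=2$. No deterministic outcome is strictly better for both agencies than an SPNE outcome. If $s>1$, every SPNE outcome with $w_1,w_2<1$ is efficient. Moreover, if $s>1$ and the initial budgets produce an efficient outcome, then it is the SPNE outcome.
\end{lemma}

\begin{lemma}\label{lem:lottery}
Let $n=2$, $\gamma=\phi_2/\phi_1$, $k\in(0,1]$ and $\ell\in(0,1)$. Put
\[
a=\frac{k}{k^2+\gamma\ell^2},\qquad b=\frac{\gamma\ell}{k^2+\gamma\ell^2}.
\]
Suppose that $0\le s-b\le a\le1$, and that either
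\[
\text{\rm(A) } b>1,\quad\text{or}\quad\text{\rm(B) } k<1\text{ and }b\Big(2-\frac{1-k}{\ell}\Big)>1 .
\]
Consider the sealed transfer with $D_1=a$ with probability $k$, and $D_1=0$ otherwise. The TO's unique best response is $(s-b,b)$. The outcome is
\begin{equation}\label{eq:lottery}
w_1=k\Big(1-\frac{s-b}{2a}\Big),\qquad w_2=\frac\ell2,
\end{equation}
and it satisfies $p(k)-w_1+\gamma f(w_2)=0$.
\end{lemma}
\begin{proof}[Proof of Lemmas \ref{lem:spne} and \ref{lem:lottery}]See Appendix~\ref{app:lemmas}.\end{proof}

\subsection{When Randomness Helps, and by How Much}

Let $\gamma_i=(\Phi-\phi_i)/\phi_i$ and $\gamma^*=\max_i\gamma_i\ge1$. Define
\[
M(\gamma)=\frac{1+\sqrt{1+\gamma}}2
\]
and
\[
S(\gamma)=\begin{cases}
1+\gamma,&1\le\gamma\le3,\\[3pt]
\dfrac{4}{3-\sqrt{1+\gamma}},&3\le\gamma\le4,\\[9pt]
\dfrac{3\gamma+\sqrt{9\gamma^2-16\gamma}}4,&\gamma\ge4 .
\end{cases}
\]

\begin{theorem}\label{thm:window}
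Let $n\ge2$ be arbitrary.
\begin{enumerate}[(i)]
\item If $1<s<S(\gamma^*)$, a sealed draw between two allocations beats some efficient outcome. Otherwise every outcome of every random transfer is dominated by a deterministic outcome.
\item If $1<s<M(\gamma^*)$, an open draw between two allocations beats some efficient outcome. Otherwise every outcome of every open transfer is dominated by a deterministic outcome.
\end{enumerate}
For $n=2$, the two conditions are necessary and sufficient for the existence of an initial split $(c_1,c_2)$ whose SPNE is beaten by a random transfer and by an open transfer, respectively.
\end{theorem}
\begin{proof}See Appendix~\ref{app:window}.\end{proof}

Both windows depend on the values only through the share of the least valuable layer. For two layers of equal value, sealed transfers help when $C<\tau<2C$, and open ones when $C<\tau<\frac{1+\sqrt2}2C$. For large $\gamma^*$, the upper ends grow like $\frac32\gamma^*C$ and $\frac12\sqrt{\gamma^*}\,C$. The number $M$ already occurs in \cite{scdg}, where it separates two formulas for the equilibrium gift.

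The sealed lottery works as follows. With probability $1-k$, agency 1 has nothing and loses its targets whether or not the TO pays for an attack. With probability $k$, it is well funded and expensive to attack. Money spent on its layer therefore earns the TO little, and the attack moves to the ally, which is compensated with money. If $\tau\le C$, a deterministic transfer does at least as well. If $\tau$ is very large, even the whole city budget cannot make the funded state strong enough.

\begin{theorem}\label{thm:gain}
Let $n\ge2$ be arbitrary, and let $w$ be an outcome of a random transfer.
\begin{enumerate}[(i)]
\item If $w^0$ is efficient, or if $n=2$ and $w^0$ is an SPNE outcome, then $w_i<\frac85w_i^0$ for some $i$.
\item The vector $w/2$ is dominated by a deterministic outcome.
\item Neither $\frac85$ nor $2$ can be replaced by a smaller constant valid for all parameters. This holds already for $n=2$, sealed two-point transfers, and $w^0$ an SPNE outcome.
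\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:gain}.\end{proof}

The factor $\frac85$ is approached when $\phi_2/\phi_1=s^2\to\infty$. In the extremal lottery, agency 1 secretly holds half of the city's budget with probability $\frac25$, and nothing otherwise.

\subsection{Two Agencies with Given Initial Budgets}

Let $n=2$, $\gamma=\phi_2/\phi_1$ and $B=\sqrt{1+\gamma}$. For $1<s<M(\gamma)$ define
\begin{align*}
z_+&=\sqrt{\max\{(B+2-2s)^2-1,\ \gamma-4s^2\}},\\
x_+&=\tfrac12\big(\gamma+2-4(s-1)^2-z_+^2\big),\\
\vartheta&=\arctan\frac{z_+}{x_+}+\arccos\frac{B}{\sqrt{x_+^2+z_+^2}},
\end{align*}
and $(x_-,z_-)=(B\cos\vartheta,B\sin\vartheta)$.

\begin{theorem}\label{thm:open}
Let $n=2$ and $c_1/\phi_1\ge c_2/\phi_2$. An open transfer beats the SPNE if and only if $1<s<M(\gamma)$ and
\begin{equation}\label{eq:open}
\frac{\sqrt\gamma+z_+}{2s}<\sqrt{\frac{c_2}{c_1}}<\frac{\sqrt\gamma+z_-}{1+x_-}.
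\end{equation}
In that case the SPNE involves no transfer. It is beaten by a draw between the two allocations whose values of $\sqrt{d_2/d_1}$ are the bounds in \eqref{eq:open}.
\end{theorem}
\begin{proof}See Appendix~\ref{app:open}.\end{proof}

Thus an open lottery never beats an SPNE in which a gift is made, which supports the observation of \cite{scdg} in that regime. Sealed lotteries are not limited in this way.

\begin{theorem}\label{thm:sealed}
Let $n=2$, $s>1$ and $\gamma\ge\max\{4,s^2\}$. Among the outcomes of all random transfers, the Pareto optimal ones with $w_1>\frac1{2s}$ are exactly the solutions of
\[
F[w]=0,\qquad \tfrac1{2s}<w_1\le1,\qquad \tfrac1{4s}\le w_2\le1 .
\]
Each is attained by the sealed transfer of Lemma~\ref{lem:lottery} with $k=\max\{w_1,1/s\}$ and $\ell=2w_2$. If $c_1/\phi_1>c_2/\phi_2$ and $\Psi^1<\phi_1$ in the SPNE, then one of these transfers beats the SPNE.
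\end{theorem}
\begin{proof}See Appendix~\ref{app:sealed}.\end{proof}

On this part of the frontier, full secrecy and two allocations are optimal among all lotteries and all disclosure policies.

\section{Numerical Evaluation and Discussion}

Table~\ref{tab} evaluates the closed forms in the original monetary units. The SPNE entries come from \cite{scdg}. In each sealed transfer, agency 1 holds nothing with the remaining probability.

\begin{table*}[t]
\centering
\caption{SPNE payoffs and payoffs under a random transfer (w.p.\ means with probability)}\label{tab}
\begin{tabular}{ccc|cc|lc}
\hline
$(\phi_1,\phi_2)$&$(c_1,c_2)$&$\tau$&SPNE gift&SPNE payoffs&Budget of agency 1&Payoffs\\
\hline
$(400,800)$&$(500,150)$&$1000$&$0$&$(177.5,\,137.5)$&sealed: $500$ w.p.\ $0.65$&$(183.8,\,183.8)$\\
$(200,800)$&$(500,150)$&$1000$&$43.1$&$(111.2,\,130.0)$&sealed: $360$ w.p.\ $0.65$&$(122.8,\,173.3)$\\
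$(100,2500)$&$(150,50)$&$1000$&$30.4$&$(30.5,\,125.0)$&sealed: $100$ w.p.\ $0.4$&$(40.0,\,200.0)$\\
$(100,800)$&$(250,750)$&$1500$&$0$&$(49.2,\,240.8)$&open: $175.1$ w.p.\ $2/3$, else $302.0$&$(50.0,\,242.2)$\\
\hline
\end{tabular}
\end{table*}

The first row is the example of the introduction, and it can be checked directly. For $t_1\le500$ the ESA expects $260(1-t_1/1000)$. The ICT agency has mean budget $325$, and for $t_2\ge650$ it expects $130000/t_2$. The TO's marginal returns agree at $t_2=500\sqrt2$.

The second and third rows improve on an SPNE in which a gift is already made. Both are Pareto optimal by Theorem~\ref{thm:sealed}, and in the third the agencies gain $31\%$ and $60\%$. In all three sealed examples money flows only from agency 1 to agency 2, so the donor's commitment is the only one needed. The last row illustrates Theorem~\ref{thm:open}, whose condition is here approximately $2.31<c_2/c_1<4.71$.

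All gains are in expectation, and commitment matters. A donor who could secretly cancel an unfavorable draw would do so. The lotteries are therefore agreements that all agencies prefer in advance. We do not claim that they are mixed equilibria of the original first stage.

\section{Conclusion}

In the many-target SCDG, a binding lottery can improve some efficient outcome for every agency exactly when $C<\tau<S(\gamma^*)C$. Showing the draw to the TO replaces $S$ by $M$. The common gain is always below the factor $\frac85$ and can approach it. We have not determined, for all parameters inside the window, which particular initial budgets admit a beneficial sealed transfer. Theorem~\ref{thm:sealed} settles this only under its stated conditions. The corresponding questions for a small number of targets also remain open.

\appendices

\section{Proof of Lemma \ref{lem:value}}\label{app:value}

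The function $g=g_D$ is continuous, non-increasing, and tends to $0$. Let $W$ be its lower convex envelope.

\textit{Upper bound.} Let $T\ge0$ take finitely many values and have mean $t$. Given $T$, the TO draws $Y$ uniformly from $[0,2T]$. If $T>0$, Jensen's inequality conditional on $D$ gives
\[
\Prob(X>Y\mid T)=\E\big[\min\{1,\tfrac{X}{2T}\}\mid T\big]\le g(T).
\]
If $T=0$ the same bound holds, since $X=0$ when $D=0$. The infimum of $\E g(T)$ over such $T$ is $W(t)$.

\textit{Lower bound.} The function $W$ is convex, non-negative, non-increasing and continuous. It is therefore the supremum of the lines $k-\lambda t$ with $k\in[0,1]$ and $\lambda>0$ that lie below $g$. Fix such a line, and let $Z\ge0$ have $\Prob(Z>z)=(k-\lambda z)^+$. For $0\le v\le k/\lambda$,
\[
\E\min\{D,v\}=v\,g(v/2)\ge kv-\tfrac\lambda2v^2=\E\min\{Z,v\}.
\]
For larger $v$, $\E\min\{Z,v\}$ is constant, so the inequality between the two expectations persists.

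Strassen's theorem \cite{strassen}, in the form of \cite[Theorem~4.A.5]{orders}, states that integrable variables with $\E\min\{Z,v\}\le\E\min\{D,v\}$ for all $v$ can be coupled so that $\E[Z\mid D]\le D$. Hence $X=Z$ is feasible. It guarantees $\Prob(Z>Y)=\E(k-\lambda Y)^+\ge k-\lambda t$.

For $t>0$ we may take $T>0$ in the upper bound, by continuity of $g$. Then $Y$ has no atoms, so the value is the same under every tie rule.

\section{Proof of Lemma \ref{lem:outcomes}}\label{app:outcomes}

\textit{Step 1: the TO's problem.} Fix a sealed transfer and write $g_i,W_i$ for $g_{D_i},W_{D_i}$. The TO minimizes the continuous convex function $\sum_i\phi_iW_i(t_i)$ subject to $\sum_it_i=s>0$, so a Lagrange multiplier exists. It is positive, because some $W_i$ is positive everywhere and tends to $0$. Write it as $\frac1{2\mu}$, and put
\begin{gather*}
\mu_i=\mu\phi_i,\qquad h_i(t)=g_i(t)+\frac{t}{2\mu_i},\\
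k_i=\min h_i,\qquad a_i=\mu_ik_i .
\end{gather*}
The function $h_i$ is continuous and grows linearly. Its convex envelope $W_i(t)+t/(2\mu_i)$ therefore has the same minimum, attained exactly on the convex hull of the minimizers of $h_i$.

Thus a split of $s$ is a best response if and only if every $t_i$ lies in this convex hull. Conversely, any $\mu>0$ for which such a split exists gives a valid multiplier, and so describes all best responses. At a best response,
\begin{equation}\label{eq:t}
t_i=2\mu_i(k_i-w_i).
\end{equation}

\textit{Step 2: four properties.} Let $m_i=\E D_i$.

(P1) \emph{We have $k_i\le1$ and $\mu_ik_i^2\le m_i$. Hence $\mu\sum_i\phi_ik_i^2\le1$.} Indeed $h_i(0)\le1$. Also $h_i(t)\le\frac{m_i}{2t}+\frac t{2\mu_i}$, whose infimum is $\sqrt{m_i/\mu_i}$.

(P2) \emph{We have $t_i\le a_i$, that is, $k_i\le2w_i$.} Let $t>0$ minimize $h_i$, and let $0<t'<t$. The function $tg_i(t)=\E\min\{t,D_i/2\}$ is non-decreasing, so
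\[
0\le h_i(t')-h_i(t)\le(t-t')\Big(\frac{g_i(t)}{t'}-\frac1{2\mu_i}\Big).
\]
Letting $t'\uparrow t$ gives $g_i(t)\ge t/(2\mu_i)$, and so $k_i\ge t/\mu_i$. Thus all minimizers lie in $[0,a_i]$.

(P3) \emph{If $a_i>1$, then $t_i=a_i$.} By (P1), $m_i\ge a_ik_i>k_i$. Since $D_i\le1$, we have $g_i(t)\ge m_i$ for $t\le\frac12$, and $g_i(t)=m_i/(2t)$ for $t\ge\frac12$. Every minimizer therefore exceeds $\frac12$ and equals $\sqrt{\mu_im_i}$. Then $k_i=\sqrt{m_i/\mu_i}$, so this minimizer is $a_i$.

(P4) \emph{If $D_i=d_i$ is constant, then $k_i=\min\{1,2w_i\}$.} Here $k_i=\min\{1,\sqrt{d_i/\mu_i}\}$. If $k_i<1$, the only minimizer of $h_i$ is $a_i$, and $k_i=2w_i$. If $k_i=1$, use (P2).

\textit{Step 3: part (i).} By \eqref{eq:t}, (P1) and (P2), we have $w_i\le k_i\le\min\{1,2w_i\}$ and
\begin{equation}\label{eq:key}
\sum_i\phi_i\big(p(k_i)-w_i\big)=\frac s{2\mu}\Big(1-\mu\sum_i\phi_ik_i^2\Big)\ge0 .
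\end{equation}
So $F[w]\ge0$ for sealed outcomes, and by concavity for all outcomes. For a deterministic transfer, the left side of \eqref{eq:key} is $f[w]$ by (P4).

\textit{Step 4: part (ii).} We may assume $w\ne0$. Put $k_i=\min\{1,2w_i\}$, $\mu=1/\sum_i\phi_ik_i^2$ and $d_i=\mu_ik_i^2$, and define $t_i$ by \eqref{eq:t}. If $w_i<\frac12$, then $t_i=a_i$ minimizes $h_i$. Otherwise the minimizers are $0$ and $d_i$, and $t_i$ lies between them. So $t$ is a best response, with outcome $w$, for a TO whose budget is $\sum_it_i=s+2\mu f[w]\ge s$.

Let $t'$ be a best response for the budget $s$. If $t_i'>t_i$, then $t_j'<t_j$ for some $j$. Move the amount $\min\{t_i'-t_i,t_j-t_j'\}$ from layer $i$ to layer $j$. By convexity this does not hurt the TO, because the reverse move does not help it at $t$. After finitely many moves $t'\le t$, and the resulting outcome dominates $w$.

If $f[w]=0$, then $t$ itself has total $s$, so $w$ is an outcome of $d$. For any deterministic transfer with this outcome, \eqref{eq:key} is an equality. This forces $d_i=\mu_ik_i^2$ in (P1), and uniqueness follows from (P4).

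\textit{Step 5: part (iii).} Let $w$ be a deterministic outcome. If some $w_i<\frac1{4s}$, raising it to $\frac1{4s}$ makes $f[w]$ positive. If $f[w]>0$, some coordinate is below $1$, and all such coordinates can be raised slightly while keeping $f[w]>0$. By (ii), $w$ is not efficient in either case.

Conversely, let $w\in[\frac1{4s},1]^n$ with $f[w]=0$. It is a deterministic outcome by (ii). Any other $w'\ge w$ has $f[w']<0$, so $w$ is efficient. For the last claim, take a zero of $f[\cdot]$ on the segment from $(\frac1{4s},\dots,\frac1{4s})$ to $w$.

\section{Proofs of Lemmas \ref{lem:spne} and \ref{lem:lottery}}\label{app:lemmas}

\textit{Lemma \ref{lem:spne}.} We use the facts of Section~\ref{sub:scdg}. If $d_1^*>\kappa$, no allocation with $d_1\le d_1^*$ is better for agency 1, and none with $d_1>d_1^*$ is better for agency 2. If $d_1^*=\kappa$, the sum of the payoffs is maximal. Indeed, against any $d$ the split $t_i=sd_i$ holds every $w_i$ to at most the value of \eqref{eq:det} at budget $1$ and attack $s$. At $d_1=\kappa$ this split is optimal by convexity, and it gives exactly that value. This proves the first claim.

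Let $s>1$. If a deterministic outcome with $w_1,w_2<1$ is not efficient, Step~5 above gives a deterministic outcome that is strictly better for both. This proves the second claim. The third holds because the SPNE outcome dominates the outcome without a transfer.

\textit{Lemma \ref{lem:lottery}.} Scale the values to $\phi_1=1$ and $\phi_2=\gamma$, and take $\mu=1/(k^2+\gamma\ell^2)$. Then $\mu_1=a/k$ and $\mu_2=b/\ell$. Also $ka+\ell b=1$, so $\E D_2=\ell b$. On the first layer,
\[
h_1(t)=k\Big(\min\Big\{1,\frac a{2t}\Big\}+\frac t{2a}\Big)
\]
has minimum $k$, attained at $0$ and at $a$.

On the second layer, $h_2(t)=\frac{\ell b}{2t}+\frac{\ell t}{2b}$ for $t\ge\frac12$. Both (A) and (B) give $b>\frac12$. So on this range the minimum is $\ell$, attained only at $b$.

Now let $t\le\frac12$. Under (A), $h_2(t)\ge\E D_2>\ell$. Under (B), put $q=1-k>0$. For $t>0$ we have $g_2(t)=\min\{1,q+\frac{\ell b-q}{2t}\}$. The arithmetic--geometric mean inequality gives
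\[
h_2(t)\ge\min\big\{1,\ q+\sqrt{\ell^2-q\ell/b}\big\},
\]
and this extends to $t=0$ by continuity. Condition (B) says $\ell/b<2\ell-q$, so $\ell^2-q\ell/b>(\ell-q)^2$. Again $h_2(t)>\ell$.

Thus $b$ is the only minimizer of $h_2$. Since $s-b\in[0,a]$, Step~1 of Appendix~\ref{app:outcomes} shows that $(s-b,b)$ is the unique best response. Equations \eqref{eq:t} and \eqref{eq:key} give the remaining claims.

\textit{Positive budgets.} Let a sealed transfer $D$ have a unique best response $t^*$, and replace it by $(1-\varepsilon)D+\varepsilon c$. The new functions satisfy $(1-\varepsilon)g_i\le g_i^\varepsilon\le g_i+\frac\varepsilon{2t}$. Hence $W_i^\varepsilon\ge(1-\varepsilon)W_i$, and $W_i^\varepsilon(t)\to W_i(t)$ for $t>0$. As $\varepsilon\to0$, any limit of best responses is therefore at least as good against $D$ as every positive split, so it equals $t^*$. The new payoffs then have lower limits at least $\phi_iW_i(t_i^*)$. If $D$ beats $w^0$, so does the perturbed transfer for small $\varepsilon$.

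\section{Proof of Theorem \ref{thm:window}}\label{app:window}

If $s\le1$, then $F=f$, and both negative claims follow from Lemma~\ref{lem:outcomes}. Let $s>1$.

\textit{Step 1: the threshold.} Define
\begin{equation}\label{eq:Gamma}
\Gamma(s)=\min_{0\le t\le1}\frac{2(s-t)^2}{3s-st-2}.
\end{equation}
The derivative of the quotient in $t$ has the sign of $t-(6-s-4/s)$. Hence
\[
\Gamma(s)=\begin{cases}s-1,&1<s\le4,\\ 8(s-1)(s-2)/s^2,&4\le s\le3+\sqrt5,\\ 2s^2/(3s-2),&s\ge3+\sqrt5 .\end{cases}
\]
This function is continuous and strictly increasing, and $\Gamma(S(\gamma))=\gamma$. So $s<S(\gamma^*)$ is equivalent to $\gamma^*>\Gamma(s)$. Taking $t=1$ shows that always $\Gamma(s)\le s-1$.

\textit{Step 2: no random transfer helps if $\gamma^*\le\Gamma(s)$.} Since $\gamma^*\ge1$, we have $s\ge2$. Take a sealed outcome, with the notation of Appendix~\ref{app:outcomes}, and put $\delta_i=a_i-t_i\ge0$. By \eqref{eq:t}, $w_i=(a_i+\delta_i)/(2\mu_i)$. By (P1), $\mu\ge\sum_ia_i^2/\phi_i$. Therefore
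\begin{align}
2\mu^2e[w]&=\mu\Big(s+2\sum_i\delta_i\Big)-s\sum_i\frac{(a_i+\delta_i)^2}{\phi_i}\notag\\
&\ge\sum_i\frac{\delta_i}{\phi_i}\big(2\mu_i-s(3a_i-t_i)\big).\label{eq:ell}
\end{align}
Suppose $\delta_i>0$. Then $0\le t_i<a_i\le1$ by (P3). By (P1), (P2) and the Cauchy--Schwarz inequality,
\[
\mu_i\ge a_i^2+\phi_i\sum_{j\ne i}\frac{t_j^2}{\phi_j}\ge a_i^2+\frac{(s-t_i)^2}{\gamma_i}.
\]
Since $\gamma_i\le\Gamma(s)$, and $3sa-2a^2$ is increasing for $a\in[0,1]$,
\[
\frac{2(s-t_i)^2}{\gamma_i}\ge3s-st_i-2\ge3sa_i-st_i-2a_i^2 .
\]
So every term in \eqref{eq:ell} is non-negative, and $e[w]\ge0$. By concavity, $e[w]\ge0$ for all outcomes. As $f\ge e$, Lemma~\ref{lem:outcomes}(ii) applies.

\textit{Step 3: no open transfer helps if $s\ge M(\gamma^*)$.} This condition reads $\gamma^*\le4s(s-1)$. Since $f\le\frac1{8s}$, a deterministic outcome satisfies
\[
f(w_i)\ge-\frac{\gamma_i}{8s}\ge\frac{1-s}2=f(\tfrac12).
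\]
Hence all $w_i\le\frac12$, and $e[w]=f[w]\ge0$. Averages also satisfy $e[w]\ge0$, and we conclude as in Step~2.

\textit{Step 4: sealed transfers for two agencies.} Let $\phi_1=1$ and $\phi_2=\gamma\ge1$, with $\gamma>\Gamma(s)$. We use Lemma~\ref{lem:lottery} to find an outcome with
\begin{equation}\label{eq:goal}
f[w]<0\quad\text{and}\quad w_i>\tfrac1{4s}\ \text{ for all } i .
\end{equation}
By the last identity of that lemma, $f[w]<0$ is equivalent to $p(\min\{1,2w_1\})<p(k)$.

First suppose $\gamma>s-1$. Take $k=1/s$ and $\ell=\eta/s$, so that
\[
a=\frac s{1+\gamma\eta^2},\qquad b=\frac{s\gamma\eta}{1+\gamma\eta^2}.
\]
At $\eta=1$ we have $0<s-b=a<1$ and $b\ge s/2$. If $s\ge2$, then (A) holds there. If $s<2$, then (B) holds there, because $b(3-s)\ge s(3-s)/2>1$.

For $\eta$ slightly below $1$ these strict inequalities persist, and $a+b>s$. Lemma~\ref{lem:lottery} then gives $2w_1>k$ and $w_2=\frac\eta{2s}>\frac1{4s}$. Since $k=1/s<1$ is the only maximizer of $p$, \eqref{eq:goal} holds.

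Next suppose $\Gamma(s)<\gamma\le s-1$, so that $s>4$. By \eqref{eq:Gamma}, some $t\in[0,1)$ satisfies $2(s-t)^2<\gamma(3s-st-2)$. Take
\[
k=\frac\gamma{\gamma+(s-t)^2},\qquad\ell=\frac{s-t}{\gamma+(s-t)^2}.
\]
Then $a=1$ and $b=s-t>1$. Lemma~\ref{lem:lottery} gives $2w_1=k(2-t)>k$. The choice of $t$ says exactly that $k+2w_1>2/s$. Therefore $p(2w_1)<p(k)$ and $w_1>\frac1{2s}$. From $b>s-1\ge\gamma$ we get $k<1/s$. So $w_1<\frac12$ and $w_2=\frac{1-k}{2b}>\frac1{4s}$, and \eqref{eq:goal} holds.

\textit{Step 5: open transfers for two agencies.} If $s<M(\gamma)$, Step~2 of Appendix~\ref{app:open} gives an open draw between two allocations that beats an efficient outcome. Its outcome satisfies \eqref{eq:goal} by Lemma~\ref{lem:outcomes}(iii). Both allocations have $w_2<\frac12$, so in each $h_2$ has a single minimizer.

\textit{Step 6: any number of agencies.} Let agency 1 have the least valuable layer. Merge the others into one agency of value $\phi'=\gamma^*\phi_1$, and apply Step~4 or Step~5. Give each merged agency $j$ the share $\phi_j/\phi'$ of the merged budget.

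For the same $\mu$ we have $h_j(t)=h'(t\phi'/\phi_j)$, where $h'$ is the function of the merged agency. Since $h'$ has a single minimizer, the TO's best response remains unique, and every merged agency holds the same fraction as before. So \eqref{eq:goal} holds for the $n$ agencies, and Lemma~\ref{lem:outcomes}(iii) gives an efficient outcome that is beaten.

Finally, the statement on the SPNE follows from Lemma~\ref{lem:spne}. In the positive cases, take the initial budgets that produce the beaten efficient outcome.

\section{Proof of Theorem \ref{thm:gain}}\label{app:gain}

For $s\le1$, parts (i) and (ii) follow from Theorem~\ref{thm:window} and Lemma~\ref{lem:spne}, since outcomes are non-zero and SPNE payoffs are positive. Let $s>1$. Dropping the constraint $k\le1$ from the definition of $F$ gives $sF(u)\le H(su)$, where
\[
H(\omega)=\begin{cases}\omega-2\omega^2,&0\le\omega\le\frac12,\\ \frac12-\omega,&\frac12\le\omega\le1,\\ -\omega^2/2,&\omega\ge1 .\end{cases}
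\]

(i) An SPNE outcome with a coordinate equal to $1$ satisfies the claim trivially. By Lemma~\ref{lem:spne} we may therefore assume that $w^0$ is efficient. For $\omega\ge\frac14$, the difference $\frac{16}{25}(\omega-2\omega^2)-H(\frac85\omega)$ equals
\[
\begin{cases}\frac{24}{25}\omega(4\omega-1),&\frac14\le\omega\le\frac5{16},\\[2pt]
\frac1{25}(56\omega-32\omega^2)-\frac12,&\frac5{16}\le\omega\le\frac58,\\[2pt]
\frac{16}{25}\omega,&\omega\ge\frac58 .\end{cases}
\]
The middle expression is concave, with values $\frac3{40}$ and $\frac25$ at the ends. So the difference vanishes at $\frac14$ and is positive afterwards.

By Lemma~\ref{lem:outcomes}(iii), $sw_i^0\ge\frac14$ for all $i$, and $f[w^0]=0$ makes one of these inequalities strict. Suppose $w\ge\frac85w^0$. As $H$ decreases on $[\frac14,\infty)$,
\begin{align*}
0\le sF[w]&\le\sum_i\phi_iH(\tfrac85sw_i^0)\\
&<\tfrac{16}{25}\,s\,e[w^0]\le\tfrac{16}{25}\,s\,f[w^0]=0,
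\end{align*}
a contradiction.

(ii) Put $w_i'=\max\{w_i/2,\frac1{4s}\}$ and $\omega=sw_i$. Then $se(w_i')$ equals $\frac18$ if $\omega\le\frac12$, and $\omega(1-\omega)/2$ otherwise. In both cases it is at least $H(\omega)$. So $f[w']\ge e[w']\ge F[w]\ge0$, and Lemma~\ref{lem:outcomes}(ii) applies.

(iii) Let $s\ge2$, $\phi_1=1$ and $\phi_2=s^2$. The vector
\[
w^0=\Big(\frac{1+\sqrt{1+s^2}}{4s},\ \frac1{4s}\Big)
\]
has $w_1^0\le\frac12$ and $f[w^0]=0$. It is efficient, and so it is the SPNE outcome for suitable initial budgets. Since $w_2^0$ maximizes $f$, no deterministic outcome has $w_1>w_1^0$. Also $w_1^0\to\frac14$ as $s\to\infty$.

In Lemma~\ref{lem:lottery}, the choice $(k,\ell)=(\frac25,\frac4{5s})$ gives $a=\frac12$, $b=s$ and $w=(\frac25,\frac2{5s})$. Both ratios $w_i/w_i^0$ tend to $\frac85$. The choice $(k,\ell)=(\frac12,\frac1{2s})$ gives $a=1$, $b=s$ and $w=(\frac12,\frac1{4s})$. Here $w_1/w_1^0\to2$.

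\section{Proof of Theorem \ref{thm:open}}\label{app:open}

For $s\le1$ we have $F=f$, so Lemmas~\ref{lem:outcomes} and \ref{lem:spne} show that the SPNE is not beaten. Let $s>1$ and $\phi_1=1$.

\textit{Step 1: the frontier.} Use the increasing affine coordinates
\[
x=4sw_1-1,\qquad z=\sqrt\gamma\,(4sw_2-1).
\]
Put $x_0=2s-1$, which corresponds to $w_1=\frac12$, and $P=\frac12(B^2+1-(x_0-1)^2)$. Since $F(u)\le\frac1{2s}-u$, every outcome satisfies $x+\sqrt\gamma z\le B^2$. In particular, $x\ge1$ implies $w_2\le\frac1{2s}<\frac12$. For $w_2\le\frac12$ we have $8sf[w]=Q(x)-z^2$, where
\[
Q(x)=\begin{cases}B^2-x^2,&x\le x_0,\\ 2(P-x),&x\ge x_0 .\end{cases}
\]
Let $\bar x>1$ be the largest $x\le4s-1$ with $Q(x)\ge0$. Define $\zeta=\sqrt Q$ on $[1,\bar x]$, and extend it to $x\le1$ by its tangent $(B^2-x)/\sqrt\gamma$. This function is strictly decreasing. All deterministic outcomes have $x\le\bar x$ and $z\le\zeta(x)$.

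By Lemma~\ref{lem:outcomes}, each point $(x,\zeta(x))$ with $1\le x\le\bar x$ is efficient. It comes from the single allocation with
\[
\sqrt{d_2/d_1}=\rho(x):=\frac{\sqrt\gamma+\zeta(x)}{\min\{1+x,2s\}} .
\]
The function $\rho$ is continuous and strictly decreasing.

\textit{Step 2: its concave majorant.} If $s\ge M(\gamma)$, then $x_0\ge B=\bar x$ and $\zeta$ is concave. No open transfer then beats a point of its graph.

Let $s<M(\gamma)$, and put $A=B+1-x_0\in(1,B)$. Substituting the definition of $z_+$ in $x_+=P-z_+^2/2$ gives
\[
x_+=\min\{1+A(x_0-1),\ 4s-1\}>x_0 .
\]
So $x_+\le\bar x$ and $z_+=\zeta(x_+)\in(0,\sqrt\gamma)$. For $x>x_0$ the graph lies outside the circle of radius $B$ about the origin, because
\[
2(P-x)-(B^2-x^2)=(x-1)^2-(x_0-1)^2>0 .
\]
Hence the convex function $\psi(\nu)=B\sqrt{1+\nu^2}-x_+-\nu z_+$ is negative at $\nu=z_+/x_+$. With $A'=\sqrt{1+z_+^2}\in[A,B)$,
\[
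2\psi(z_+)=(B-A)^2-(B-A')^2\ge0 .
\]
So $\psi$ has exactly one zero $\nu$ in $(z_+/x_+,z_+]$. If $A'=A$, then $\nu=z_+$. Otherwise $x_+=4s-1=\bar x$.

The line $L$ given by $x+\nu z=B\sqrt{1+\nu^2}$ passes through $(x_+,z_+)$ and touches the circle at the polar angle $\arctan\nu=\vartheta$. The point of contact is $(x_-,z_-)$. We have $x_->1$ because $\nu<\sqrt\gamma$, and $x_-<x_+$ because $\nu>z_+/x_+$.

On the graph over $[x_0,x_+]$ we have $z\ge z_+\ge\nu$. There $x+\nu z=P-z^2/2+\nu z$ is strictly decreasing in $z$. So the graph is strictly below $L$ on $[x_0,x_+)$. The circle is not above the graph on that interval, which forces $x_-<x_0$. On $(x_-,x_0]$ the graph is the circle, and it is strictly below its tangent $L$.

Replace $\zeta$ by $L$ on $[x_-,x_+]$. The line is tangent to the graph at $x_-$. At $x_+$ it is either tangent, when $\nu=z_+$, or the domain ends. The new function is therefore concave and decreasing, and it bounds all open outcomes from above. So no point of the graph outside $(x_-,x_+)$ is beaten by an open transfer.

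If $x\in(x_-,x_+)$, the point of $L$ slightly to the right of $x$ exceeds $(x,\zeta(x))$ in both coordinates. It is the outcome of an open draw between the allocations with ratios $\rho(x_-)$ and $\rho(x_+)$. The TO's response to each of them is unique.

\textit{Step 3: the SPNE.} Agency 1 can secure $x=1$ by moving to $d_1=\kappa$, so the SPNE has $x\ge1$. If $w_1=1$, it cannot be beaten. Otherwise it lies on the graph by Lemma~\ref{lem:spne}, and it is beaten exactly when $x\in(x_-,x_+)$.

In that case the gift is zero, since a slightly smaller gift would lower $\rho$ and raise $x$. Hence $\sqrt{c_2/c_1}=\rho(x)$ lies in $(\rho(x_+),\rho(x_-))$, which is \eqref{eq:open}. Conversely, under \eqref{eq:open} the initial budgets produce an efficient outcome with $x\in(x_-,x_+)$. This is the SPNE outcome by Lemma~\ref{lem:spne}.

\section{Proof of Theorem \ref{thm:sealed}}\label{app:sealed}

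Let $\phi_1=1$, and let $w$ be one of the stated solutions. Since $w_1>\frac1{2s}$, the maximum that defines $F(w_1)$ is attained at $k=\max\{w_1,1/s\}$. As $F(u)\le\frac1{2s}-u$, we get $F(w_1)<0<F(w_2)$ and $w_2<\frac1{2s}$. So $\ell\in[\frac1{2s},\frac1s)$ and $F(w_2)=p(\ell)-\ell/2$.

With $\mu=1/(k^2+\gamma\ell^2)$, the equation $F[w]=0$ becomes
\[
s-b=2\mu(k-w_1).
\]
Since $w_1\le k\le2w_1$, this gives $0\le s-b\le a$, and \eqref{eq:lottery} returns $w$. By the arithmetic--geometric mean inequality,
\[
a\le\frac1{2\sqrt\gamma\,\ell}\le\frac s{\sqrt\gamma}\le1 .
\]
If $k=w_1$, then $b=s$ and (A) holds. Otherwise $k=1/s$. With $\eta=s\ell\in[\frac12,1)$,
\[
b=\frac{s\gamma\eta}{1+\gamma\eta^2}\ge\frac{4s\eta}{1+4\eta^2}\ge\frac{4s}5 .
\]
If (A) fails, then $s\le\frac54$ and $(1-k)/\ell=(s-1)/\eta\le\frac12$. The left side of (B) is then at least $\frac45\cdot\frac32>1$. So Lemma~\ref{lem:lottery} applies, and $w$ is attained.

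As $F$ decreases strictly on $[\frac1{4s},1]$, any other $w'\ge w$ has $F[w']<0$ and is not an outcome. So $w$ is Pareto optimal. Conversely, take any outcome with $w_1>\frac1{2s}$. Raise $w_2$ to $\frac1{4s}$ if it is smaller, which keeps $F[w]\ge0$, and then raise it until $F[w]=0$. This gives a stated solution that dominates the outcome.

Finally, let $w^0$ be the SPNE outcome under the last hypotheses. Since $c_1>\kappa$, Step~1 of Appendix~\ref{app:open} shows that agency 1 can secure $x>1$. So $\frac1{2s}<w_1^0<1$, and $w^0$ is efficient by Lemma~\ref{lem:spne}. We have $1/s\le\max\{w_1^0,1/s\}<\min\{1,2w_1^0\}$, and hence $F[w^0]>f[w^0]=0$. As $F(1)<0$, the open segment from $w^0$ to $(1,1)$ contains a stated solution. Its sealed transfer beats $w^0$.

\end{document}
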